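\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={14.5cm,24cm},centering]{geometry}
\numberwithin{equation}{section}
\newtheorem{ass}{M}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\he}{\hat{\epsilon}}

\title{A Short Proof of the Rank Condition for a Panel Data Control Function Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Tiwari (2021) estimates a panel binary response model with endogenous regressors by using the conditional means of two reduced form error components as control functions. The main identification theorem there asserts that the augmented regressors have a nonsingular second moment matrix. We find the exact rank of this matrix from iterated expectations and two covariances. Neither normality nor a formula for the control functions is needed. The result proves the theorem in every case in which its conclusion is true. It also shows that one hypothesis, as printed, is too weak, and gives the necessary and sufficient replacement.
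\end{abstract}

\section{Introduction}

Rivers and Vuong (1988) handle a continuous endogenous regressor in a probit model by including the reduced form residual as a covariate. Papke and Wooldridge (2008) carry this device to panel data, using the correlated random effects of Mundlak (1978). Tiwari (2021) (henceforth AT) splits the reduced form error into an individual effect and an idiosyncratic shock, and includes the conditional mean of each.\footnote{The method goes back to Tiwari (2018). Statement numbers refer to the arXiv text of AT, the only version whose proofs we have examined.} With $d_x$ endogenous regressors the augmented equation has $3d_x$ covariates. AT's Theorem 1, on which identification rests, says that they are not collinear.

The argument in AT starts from the normal posterior of the individual effect, which is derived by Bayes' rule and Kronecker product inversions. It then examines three column blocks of the second moment matrix. Two steps are not valid. The coefficient $\bar\pi$ on the time averages of the instruments is set to zero, which does lose generality. And full rank of the matrix is inferred from full rank of each block, an inference that would apply equally to three copies of one block. We know of no other proof.

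This note gives a short proof, which has three features. First, it never computes the control functions. A linear relation among conditional means says that a certain unobserved variable is orthogonal to every function of the data, and we test this against the reduced form residuals of two periods. Secondly, it uses only mean and covariance restrictions, so the errors may be non-normal and serially dependent. Thirdly, it gives the exact rank, $2d_x+\rank(\pi)$, where $\pi$ is the coefficient on the current instruments.

We do not prove AT's statement word for word, because it is false (Example \ref{ex:1}). Its hypothesis $\rank(\pi\;\;\bar\pi)=d_x$ has to read $\rank(\pi)=d_x$. The two agree in the case $\bar\pi=0$ that AT's argument treats, and the exact rank shows that no weaker repair is possible.

The tools are standard. Separating permanent from transitory errors by covariances at two dates is the basic device of error component models (see Chamberlain, 1984). The need for enough time-varying instruments is familiar from fixed effects instrumental variables estimation (Wooldridge, 2013), which Lin and Wooldridge (2019) connect to panel control functions. Newey and Stouli (2018) identify structural functions with discrete instruments through nonsingular second moment matrices, for regressors of Kronecker product form. The model and the control functions are AT's. Our contribution is the argument and the rank formula.

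Section 2 sets out the model, the theorem and its consequences. Section 3 concludes. The proofs are in Appendix A, and none of them uses a result from AT.

\section{Model Specification and Identification}

For a typical individual and periods $j=1,\ldots,T$, the triangular system is
\begin{align}
y_j&=1\{x_j'\varphi+\theta+\zeta_j>0\},\label{eq:y}\\
x_j&=\pi z_j+\alpha+\epsilon_j.\label{eq:x}
\end{align}
Here $x_j$, $\alpha$ and $\epsilon_j$ are vectors of dimension $d_x$, the instruments $z_j$ have dimension $d_z$, and $\theta$ and $\alpha$ are individual effects. As in AT, included exogenous regressors are suppressed; Remark \ref{rm:w} restores them. Write $X=(x_1,\ldots,x_T)$, $Z=(z_1,\ldots,z_T)$, $\bar z=T^{-1}\sum_j z_j$ and $a=\alpha-\E(\alpha|Z)$.

Fix a period $t$. The control functions and the augmented regressors are
\[
\ha=\E(\alpha|X,Z),\qquad \he_t=\E(\epsilon_t|X,Z),\qquad \XX_t=(x_t',\ha',\he_t')'.
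\]
Taking the expectation of (\ref{eq:x}) given $(X,Z)$ yields
\begin{equation}\label{eq:id}
x_t=\pi z_t+\ha+\he_t.
\end{equation}
We use three moment conditions.

\begin{ass}\label{m1}
$z_t$, $\alpha$ and each $\epsilon_j$ have finite second moments, and $\E(\epsilon_j|Z,\alpha)=0$ for every $j$.
\end{ass}
\begin{ass}\label{m2}
$\Lambda=\E(aa')$ is nonsingular, and so is $D=\E[(\epsilon_t-\epsilon_s)\epsilon_t']$ for some period $s\ne t$.
\end{ass}
\begin{ass}\label{m3}
$\E(z_tz_t')$ is nonsingular.
\end{ass}

AT's model is more restrictive. There $\alpha|Z\sim\N(\bar\pi\bar z,\Lambda)$, and the $\epsilon_j$ are i.i.d.\ $\N(0,\Sigma)$ and independent of $(Z,\alpha)$.\footnote{See AT's assumptions AS 1 and AS 3. Serial independence is stated in the discussion following them and in the appendix version of AT's Lemma 2.} Within that model, AT's Theorem 1 asserts that $\rank\,\E(\XX_t\XX_t')=3d_x$ under four conditions:
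\begin{enumerate}
\item[(i)] $\E(x_tx_t')$ is nonsingular;
\item[(ii)] $\rank(\pi\;\;\bar\pi)=d_x$;
\item[(iii)] $(z_t',\bar z')'$ has a nonsingular second moment matrix;
\item[(iv)] $\Lambda$ and $\Sigma$ are nonsingular.
\end{enumerate}
In AT's model, (iii) and (iv) imply M \ref{m1}--M \ref{m3}. Indeed, M \ref{m1} is immediate, and (iii) contains M \ref{m3}. Condition (iii) also forces $T\ge2$, since otherwise $\bar z=z_t$. For any $s\ne t$ we then have $D=\Sigma$, so (iv) gives M \ref{m2}.

\subsection{Identification of Structural Coefficients}

\begin{theo}\label{th:1}
Under M \ref{m1}--M \ref{m3},
\[
\rank\,\E(\XX_t\XX_t')=2d_x+\rank(\pi).
\]
\end{theo}
\noindent\emph{The proof is in Appendix A.}

\medskip
Since AT's hypotheses imply ours, we obtain the theorem of AT in its sharp form.

\begin{cor}\label{co:1}
In AT's model, let (iii) and (iv) hold. Then $\rank\,\E(\XX_t\XX_t')=3d_x$ if and only if $\rank(\pi)=d_x$.
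\end{cor}

Condition (i) is thus not needed, and $\bar\pi$ is unrestricted. Condition (ii) is not enough, as the next example shows directly.

\begin{example}\label{ex:1}
Let $d_x=d_z=1$, $T=2$, $\pi=0$ and $\bar\pi=1$. Let $z_1,z_2,a,\epsilon_1,\epsilon_2$ be independent standard normal variables. Then
\[
\E(x_t^2)=\tfrac52,\qquad (\pi\;\;\bar\pi)=(0\;\;1),\qquad
\E\begin{pmatrix}z_t^2&z_t\bar z\\ z_t\bar z&\bar z^2\end{pmatrix}
=\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix},
\]
and $\Lambda=\Sigma=1$, so (i)--(iv) all hold. But (\ref{eq:id}) reads $x_t=\ha+\he_t$, so $\E(\XX_t\XX_t')$ is singular.
\end{example}

\begin{remark}[Serial dependence]
If $\epsilon_s$ and $\epsilon_t$ have the same covariance matrix, then $h'Dh=\frac12\E[(h'(\epsilon_t-\epsilon_s))^2]$ for every vector $h$. Hence $D$ is nonsingular whenever $\epsilon_t-\epsilon_s$ has a nonsingular covariance matrix, whatever the pattern of serial correlation.
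\end{remark}

\begin{remark}[Exogenous regressors]\label{rm:w}
Let $z_t=(w_t',\tilde z_t')'$ and $\pi=(\pi_w\;\;\tilde\pi)$, where the $d_w$ variables $w_t$ also enter (\ref{eq:y}). By (\ref{eq:id}), $(w_t,\XX_t)$ is an invertible linear transformation of $(w_t,\tilde\pi\tilde z_t,\ha,\he_t)$. In the proof of Theorem \ref{th:1}, replace $b'\pi z_t$ by $f'w_t+b'\tilde\pi\tilde z_t$, which is again a function of $Z$. The last step then gives $f=0$ and $\tilde\pi'b=0$, and the rank is $d_w+2d_x+\rank(\tilde\pi)$. Since M \ref{m3} does not involve $\bar z$, $w_t$ may contain an intercept and time-invariant variables.
\end{remark}

\begin{remark}[The shrinkage formula]\label{rm:B}
Suppose also that $\E(\alpha|Z)=\bar\pi\bar z$ and that the $\epsilon_j$ are serially uncorrelated with common covariance matrix $\Sigma$. Put $r_j=a+\epsilon_j$, $\bar r=T^{-1}\sum_jr_j$ and $B=\Lambda(\Lambda+\Sigma/T)^{-1}$. For every $j$,
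\[
\E[(a-B\bar r)r_j']=\Lambda-B(\Lambda+\Sigma/T)=0.
\]
In AT's normal model, $a-B\bar r$ is therefore independent of $(r_1,\ldots,r_T,Z)$, which recovers the formulas in AT's Lemma 2:
\begin{equation}\label{eq:B}
\ha=\bar\pi\bar z+B\bar r,\qquad \he_t=r_t-B\bar r.
\end{equation}
Without normality these need not be conditional means, but Theorem \ref{th:1} still holds if (\ref{eq:B}) is taken as the definition. Identity (\ref{eq:id}) is unchanged, and the variable $u$ in the proof equals $(c-h)'(a-B\bar r)$, so that $\E(r_ju)=0$ as before.
\end{remark}

We turn to the structural coefficients. In AT's second stage,
\begin{equation}\label{eq:cf}
\theta+\zeta_t=\varphi_\alpha'\ha+\varphi_\epsilon'\he_t+\eta_t,\qquad \eta_t\text{ independent of }\XX_t.
\end{equation}
Let $-\eta_t$ have a known, continuous and strictly increasing distribution function $F$, as in the probit model, and write $\Theta_2=(\varphi',\varphi_\alpha',\varphi_\epsilon')'$.

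\begin{prop}\label{pr:1}
Under M \ref{m1}--M \ref{m3} and (\ref{eq:cf}), the distribution of $(y_t,\XX_t)$ determines $\Theta_2$ if $\rank(\pi)=d_x$. If $\rank(\pi)<d_x$, it does not determine $\varphi$.
\end{prop}
\noindent\emph{The proof is in Appendix A.}

\medskip
AT's other theorem concerns the linear model $y_t=x_t'\varphi+\theta+\zeta_t$. It plays no part in identification, but it too has a short proof once corrected. Stack a balanced sample into $\mathbf Y$, $\mathbf X$ and $\mathbf Z$. Let $P$ be the projection on individual means and $Q=I-P$. As in AT's proof, the first stage estimates $\hat\pi$ and $\hat{\bar\pi}$ are the least squares coefficients of $x_t$ on $(z_t,\bar z)$. Let $\mathbf R$ hold the residuals, and let $\mathbf M=P\mathbf Z\hat{\bar\pi}'$. The sample versions of (\ref{eq:B}) are
\[
\mathbf A=\mathbf M+P\mathbf R\hat B',\qquad \mathbf E=\mathbf R-P\mathbf R\hat B',
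\]
with $\hat B$ nonsingular. Let $\hat\varphi_{IV}$ be the two-stage least squares coefficient on $\mathbf X$, with regressors $(\mathbf X,\mathbf M)$ and instruments $(Q\mathbf Z,P\mathbf Z)$. AT's Theorem 2 equates $\hat\varphi_{IV}$ with the coefficient $\hat\varphi_{CF}$ on $\mathbf X$ in the regression of $\mathbf Y$ on $(\mathbf X,\mathbf A,\mathbf E)$. One more regressor is needed.

\begin{prop}\label{pr:2}
(a) If $(\mathbf X,\mathbf A,\mathbf E,\mathbf M)$ has full column rank, the coefficient on $\mathbf X$ in the regression of $\mathbf Y$ on these variables is $\hat\varphi_{IV}$.

(b) Let $d_x=d_z=1$, and let $\hat\pi$, $\hat{\bar\pi}$, $Q\mathbf Z$, $P\mathbf Z$, $Q\mathbf R$ and $P\mathbf R$ be nonzero. Then $\hat\varphi_{CF}=\hat\varphi_{IV}$ only for $\mathbf Y$ in a hyperplane.
\end{prop}
\noindent\emph{The proof is in Appendix A.}

\subsection{Identification of the Average Structural Function}

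By (\ref{eq:cf}), the average structural function at a point $\bar x$ is
\[
G(\bar x)=\Pr(\bar x'\varphi+\theta+\zeta_t>0)
=\E\big[F(\bar x'\varphi+\varphi_\alpha'\ha+\varphi_\epsilon'\he_t)\big].
\]
When $\rank(\pi)=d_x$, Proposition \ref{pr:1} therefore identifies $G$, and with it the average partial effects, even if the instruments are binary. As in Newey and Stouli (2018), the functional form takes the place of a support condition.

\begin{remark}
This route avoids AT's Lemma 3, which equates the support of the control functions given $x_t=\bar x$ with their unconditional support. For the pair $(\ha,\he_t)$ jointly, that equality fails when $z_t$ takes finitely many values. By (\ref{eq:id}), the sum $\ha+\he_t$ takes finitely many values given $x_t=\bar x$. Unconditionally it equals $\alpha+\epsilon_t$, which has a density in AT's model.
\end{remark}

\section{Concluding Remarks}

The two control functions always add $2d_x$ to the rank under M \ref{m1}--M \ref{m3}, because the individual effect is correlated with the residual of every period in the same way and the idiosyncratic shock is not. The remaining $d_x$ must come from the current instruments. Their time averages cannot supply it, since the term $\bar\pi\bar z$ is absorbed in $\ha$. In applications, instrument relevance should accordingly be assessed from $\pi$ alone.

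\appendix
\section{Proofs}
\renewcommand{\theequation}{A-\arabic{equation}}

\begin{proof}[Proof of Theorem \ref{th:1}]
By (\ref{eq:id}), $\XX_t$ is an invertible linear transformation of $(\pi z_t,\ha,\he_t)$. The rank we seek is thus $3d_x$ minus the dimension of the space of triples $(b,c,h)\in\mathbb R^{3d_x}$ such that
\begin{equation}\label{a1}
b'\pi z_t+c'\ha+h'\he_t=0\quad\text{a.s.}
\end{equation}
Take such a triple and remove the hats, putting $u=b'\pi z_t+c'\alpha+h'\epsilon_t$. Then (\ref{a1}) says that $\E(u|X,Z)=0$. Each residual
\[
r_j=a+\epsilon_j=x_j-\pi z_j-\E(\alpha|Z)
\]
is a function of $(X,Z)$, so $\E(r_ju)=0$. Now $u$ is $c'a+h'\epsilon_t$ plus a function of $Z$. By M \ref{m1}, $\E(r_j|Z)=0$ and $a$ is uncorrelated with every $\epsilon_j$. Hence
\begin{equation}\label{a2}
0=\E(r_ju)=\Lambda c+\E(\epsilon_j\epsilon_t')h\qquad\text{for every }j.
\end{equation}
Subtracting the case $j=s$ from the case $j=t$ gives $Dh=0$. By M \ref{m2}, $h=0$, and then (\ref{a2}) gives $c=0$. What remains of (\ref{a1}) is $b'\pi z_t=0$ a.s., which by M \ref{m3} is equivalent to $\pi'b=0$. The solutions of (\ref{a1}) are therefore exactly the triples $(b,0,0)$ with $\pi'b=0$. They form a space of dimension $d_x-\rank(\pi)$.
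\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:1}]
We have $\Pr(y_t=1|\XX_t)=F(\XX_t'\Theta_2)$, so the distribution of $(y_t,\XX_t)$ determines $\XX_t'\Theta_2$ almost surely. If $\rank(\pi)=d_x$, Theorem \ref{th:1} shows that this determines $\Theta_2$. Otherwise choose $b\ne0$ with $\pi'b=0$. By (\ref{eq:id}), $b'x_t=b'\ha+b'\he_t$. The coefficients $(\varphi+b,\varphi_\alpha-b,\varphi_\epsilon-b)$ then give the same index and, with the same $\eta_t$, the same outcome.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:2}]
Let $S$ be the column space of $(Q\mathbf Z,P\mathbf Z)$. Then $\mathbf R$ is orthogonal to $S$. So are $P\mathbf R$ and $Q\mathbf R$, because $P$ is symmetric and maps $S$ into itself.

(a) The columns of $(\mathbf A,\mathbf E,\mathbf M)$ span the same space as those of $(\mathbf M,P\mathbf R,\mathbf R)$. The coefficient on $\mathbf X$ therefore equals that on $\mathbf X-\mathbf R$ in the regression on $(\mathbf X-\mathbf R,\mathbf M,P\mathbf R,\mathbf R)$. The first two blocks lie in $S$ and the last two are orthogonal to $S$, so the last two can be dropped. The regression that remains is two-stage least squares.

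(b) The vectors $Q\mathbf Z$, $P\mathbf Z$, $Q\mathbf R$ and $P\mathbf R$ are nonzero and mutually orthogonal. Suppose that $k_1\mathbf Z+k_2\mathbf A+k_3\mathbf E$ is a multiple of $Q\mathbf Z$. Comparing its components along $Q\mathbf R$, $P\mathbf R$ and $P\mathbf Z$ in turn gives $k_3=k_2=k_1=0$. Since $\mathbf X=\hat\pi\mathbf Z+\mathbf A+\mathbf E$, the vectors $\mathbf X,\mathbf A,\mathbf E$ are linearly independent and their span does not contain $Q\mathbf Z$. Now $\hat\varphi_{CF}=m'\mathbf Y$ for a vector $m$ in that span, whereas $\hat\varphi_{IV}=(Q\mathbf Z)'\mathbf Y/(Q\mathbf Z)'\mathbf X$. The two estimators are therefore distinct linear functions of $\mathbf Y$.
\end{proof}

\end{document}
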